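# Optimal Gamma Data Augmentation for the Hyperparameters of Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Latent Dirichlet Allocation, the standard tuning-free update of the hyperparameters given the topic assignments introduces Stirling and beta variables, which make the conditional distributions gamma. Xia and Doss (2020) build their Rao-Blackwellized empirical Bayes estimator on this device. We ask how far it can be improved within the class of *all* augmentations with gamma conditionals, under gamma priors with shape at least 1. For a symmetric Dirichlet we construct an augmentation that needs no Stirling variables. For every table of counts, it dominates the standard one and exactly minimizes the lag-one autocorrelation of the hyperparameter, and its relaxation time is within a squared logarithmic factor of the best in the class. With independent draws, it also exactly minimizes the mean integrated squared error of the Rao-Blackwellized density estimate on the log scale. On some tables with $N$ words its relaxation time is at most 3, while that of the standard update is at least of order $N^{1/3}$. For an asymmetric Dirichlet the picture is different. For a topic with a vanishing share of the words, and under two growth conditions on the corpus, we determine the largest possible mean squared jump up to a factor $1+o(1)$. The standard scheme already attains it if, on average, a document has no more words from that topic than it has distinct topics.

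*Key words and phrases:* Dirichlet-multinomial distribution, empirical Bayes inference, Markov chain Monte Carlo, Rao-Blackwellization, spectral gap.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) describes a corpus of $D$ documents, containing $N$ words in all, through $T\ge2$ topics. Each topic is a distribution on a vocabulary of $V\ge 2$ terms, drawn from $\mathrm{Dir}_V(\eta,\ldots,\eta)$. Each document has topic proportions drawn from $\mathrm{Dir}_T(\alpha_1,\ldots,\alpha_T)$. A word is generated by choosing a topic according to these proportions and then a term from that topic. We write $\boldsymbol w$ for the words, $\boldsymbol z$ for their topic assignments, and $h$ for the vector of hyperparameters. In the *symmetric* model the $\alpha_t$ have a common value $\alpha$, so that $h=(\alpha,\eta)$.

Xia and Doss (2020) compute the empirical Bayes estimate of $h$ by giving its components gamma priors, running a Markov chain on $(\boldsymbol z,h)$, and estimating the posterior density of $h$. Their Rao-Blackwellized estimator uses auxiliary variables given which the components of $h$ are independent gammas. This one property yields both a sampler without tuning parameters and a closed-form density estimate. The auxiliary variables come from Escobar and West (1995), Teh et al. (2006) and Newman et al. (2009), and we call the construction the *Stirling-beta scheme*. Xia and Doss prove that their chain is uniformly ergodic when the prior has restricted support. In most of their experiments, however, it mixes more slowly than a chain based on Hamiltonian Monte Carlo.

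This raises the question of whether the loss is the price of gamma conditionals, or only of the particular auxiliary variables. A density can be a mixture of gamma densities in infinitely many ways, so an answer requires bounds that hold for all such representations. We obtain such bounds, together with schemes that attain them.

In the symmetric model, the Stirling variables turn out to be unnecessary. The conditional density of a hyperparameter is a gamma kernel times a rational function, and each nonzero root of the numerator can be absorbed by a root of the denominator. The result is an augmentation whose gamma shape is constant and as small as possible. It is optimal for each individual table of counts: exactly so for lag-one autocorrelation and for Rao-Blackwellization from independent draws, and up to a squared logarithm for relaxation time.

In the asymmetric model, only the large roots can be absorbed in this way. For rare topics, under growth conditions, we prove that no gamma augmentation has asymptotically larger mean squared jumps than the one that absorbs those roots. One consequence concerns balanced corpora of size polynomial in $T$ whose documents use a fixed fraction of the topics. There the Stirling-beta scheme is already asymptotically optimal in this sense for document lengths up to order $T^2$.

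Section 2 gives the construction and shows that the resulting LDA chain is uniformly ergodic on the unrestricted hyperparameter space. Section 3 states the lower bounds. Section 4 reviews related methods and quantifies the gain, and Section 5 discusses limitations. The theorems are proved in the Appendix.

# 2 A Family of Gamma Augmentations Indexed by Matchings

We first define the class of algorithms and the criteria used to compare them (Section 2.1). We then give a general construction (Section 2.2) and apply it to the symmetric model (Section 2.3). Throughout, $g_{K,R}$ is the gamma density with shape $K$ and rate $R$, and $\mathrm{Exp}(\lambda)$ is the exponential distribution with rate $\lambda$. The hyperparameters have independent $g_{a,b}$ priors with $a\ge1$ and $b>0$. This includes the choice $a=1$ of Xia and Doss.

## 2.1 Gamma Augmentations and Their Efficiency

Let $X$ have density $\pi$ on $(0,\infty)$. A *gamma augmentation* of $\pi$ is a pair of positive random variables $(K,R)$, defined jointly with $X$, such that $X$ has conditional density $g_{K,R}$ given $(K,R)$. Any collection of auxiliary variables that makes $X$ conditionally gamma reduces to such a pair.

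The associated Markov chain draws $(K,R)$ given $X$, and then a new $X$ from $g_{K,R}$. Its operator on $L^2(\pi)$ is self-adjoint and positive semidefinite (Liu et al. 1994). Its Dirichlet form and relaxation time are
$$
\mathcal E(f)=E\operatorname{Var}\big(f(X)\mid K,R\big),\qquad \tau=\sup_f\frac{\operatorname{Var}f(X)}{\mathcal E(f)}.
$$
At stationarity, $f(X)$ has mean squared jump $2\mathcal E(f)$ and lag-one autocorrelation $1-\mathcal E(f)/\operatorname{Var}f(X)$. For $f(x)=x$ we write $J$ for $\mathcal E(f)$. The gamma moment formulas give
$$
J=E\frac{K}{R^2}=E\frac XR=E\frac{X^2}{K+1},\qquad EK=E(XR).\tag{2.1}
$$

## 2.2 Matching Zeros with Poles

All the conditional densities we need have the form
$$
\pi(x)\propto x^{a-1}e^{-bx}\,\frac{\prod_i(x+r_i)}{\prod_j(x+c_j)},\qquad r_i,c_j\ge0,\tag{2.2}
$$
with finite products. Ignoring signs, we call the $r_i$ *zeros* and the $c_j$ *poles*. A *matching* is a collection of disjoint pairs, each consisting of a zero $r$ and a pole $c\le r$.

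**Algorithm 1.** Given a matching and the current value $x$, generate the following independently.

1. For each unmatched zero $r_i$, draw $C_i\sim\mathrm{Bernoulli}\big(x/(x+r_i)\big)$.
2. For each unmatched pole $c_j$, draw $Y_j\sim\mathrm{Exp}(x+c_j)$.
3. For each pole $c_j$ matched with a zero $r$, set $Y_j=0$ with probability $(x+c_j)/(x+r)$. Otherwise draw $Y_j\sim\mathrm{Exp}(x+c_j)$.

Put $K=a+\sum C_i$ and $R=b+\sum Y_j$, and draw the new value from $g_{K,R}$.

**Lemma 1** *For every matching, $(K,R)$ is a gamma augmentation of $\pi$. For every $f\in L^2(\pi)$, its Dirichlet form $\mathcal E(f)$ is at least that of the empty matching.*

*Proof.* In step 3, the conditional law of $Y_j$ is
$$
\frac{x+c_j}{x+r}\,e^{-xy}\,\big\{\delta_0(dy)+(r-c_j)e^{-c_jy}\,dy\big\},
$$
and the measure in braces does not involve $x$. In steps 1 and 2 the conditional densities are $x^{C_i}r_i^{1-C_i}/(x+r_i)$ and $(x+c_j)e^{-(x+c_j)y}$. Multiplication by (2.2) cancels every rational factor. As a function of $x$, the joint density is therefore proportional to $x^{K-1}e^{-Rx}$.

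For the comparison, generate all the variables of the empty matching. For each matched pair $(r_i,c_j)$, add an independent $W_j\sim\mathrm{Bernoulli}(1-c_j/r_i)$, with $W_j=0$ if $r_i=0$. These extra variables carry no information about $X$. Given $X$, the product $(1-C_i)W_jY_j$ has the law in step 3. So the variables of Algorithm 1 are functions of this larger collection, and conditioning on less can only increase the expected conditional variance. $\square$

## 2.3 An Augmentation with Constant Shape for the Symmetric Model

Let $n_{dt}$ be the number of words in document $d$ assigned to topic $t$. Put $n_d=\sum_tn_{dt}\ge1$, and let $s_d$ be the number of $t$ with $n_{dt}>0$. With $(x)_m=x(x+1)\cdots(x+m-1)$, the density of $\alpha$ given $(\boldsymbol z,\boldsymbol w)$ is
$$
\pi(x)\propto x^{a-1}e^{-bx}\prod_{d=1}^D\frac{\prod_{t=1}^T(x)_{n_{dt}}}{(Tx)_{n_d}}.\tag{2.3}
$$
The hyperparameter $\eta$ is conditionally independent of $\alpha$. Its density has the same form, with the nonempty rows of the topic-by-term table in place of $(n_{dt})$ and with $V$ in place of $T$. Results about (2.3) therefore apply to both.

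Row $d$ contributes the zeros $0,\ldots,n_{dt}-1$ for each $t$, and the poles $j/T$ for $0\le j<n_d$. The empty matching gives exactly the Stirling-beta scheme. Indeed, the Bernoulli variables of a cell add up to its Stirling variable. Also, if $Q_d\sim\mathrm{Beta}(Tx,n_d)$, then $EQ_d^v=(Tx)_{n_d}/(Tx+v)_{n_d}$, so $-T\log Q_d$ is a sum of independent $\mathrm{Exp}(x+j/T)$ variables. We mark this scheme with a superscript $\mathrm S$.

Now sort the positive zeros of row $d$ as $r_{d1}\le r_{d2}\le\cdots$. There are $n_d-s_d\le n_d-1$ of them. Each positive integer occurs at most $T$ times, so
$$
r_{dj}\ge j/T.
$$
We may therefore match $r_{dj}$ with the pole $j/T$, and one zero at $0$ with the pole at $0$. The remaining $s_d-1$ zeros all equal $0$, and their Bernoulli variables equal 1. The shape is thus the constant
$$
k=a+\sum_{d=1}^D(s_d-1).\tag{2.4}
$$
We call this the *matched scheme* and mark it with a superscript $*$. The zeros are integers and can be sorted by counting, so an update takes $O(N)$ operations, as it does for the Stirling-beta scheme.

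**Theorem 1** *In the symmetric model, alternate a sweep of the collapsed Gibbs sampler for $\boldsymbol z$ (Griffiths and Steyvers 2004) with matched updates of $\alpha$ and $\eta$. For every corpus, this chain is uniformly ergodic, with $h$ ranging over all of $(0,\infty)^2$. With Stirling-beta updates, it is not uniformly ergodic on this space.*

# 3 Lower Bounds That Hold for Every Gamma Augmentation

Section 3.1 treats the symmetric model and Section 3.2 the asymmetric one. Both use the next lemma, in which the left tail of $\pi$ constrains the shape and the decay of $\pi$ to the right constrains the rate.

**Lemma 2** *Write a density of the form (2.2) as $\pi(x)=x^{k-1}F(x)$, where $0<F(0+)<\infty$. Every gamma augmentation has $K\ge k$ and $R\ge b$ almost surely. Moreover, for almost every $x$ and all $\zeta>0$,*
$$
E\big(e^{-\zeta R}\mid X=x\big)\le F(x+\zeta)/F(x).\tag{3.1}
$$

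*Proof.* We have $Eg_{K,R}(y)=\pi(y)$ for almost every $y$. By continuity and Fatou's lemma, $Eg_{K,R}(y)\le\pi(y)$ for all $y>0$. Thus $E\{R^Ky^{K-k}e^{-Ry}/\Gamma(K)\}\le F(y)$. Letting $y\downarrow0$ and using Fatou's lemma again gives $P(K<k)=0$. By Bayes' formula,
$$
\frac{\pi(x+\zeta)}{\pi(x)}\ge E\big\{(1+\zeta/x)^{K-1}e^{-\zeta R}\mid X=x\big\},
$$
and $K\ge k$ gives (3.1). The right side of (3.1) is $e^{-b\zeta}$ times a rational function of $\zeta$, so letting $\zeta\to\infty$ gives $R\ge b$. $\square$

## 3.1 Optimality of the Matched Scheme for Every Table of Counts

For (2.3), the constant $k$ in Lemma 2 is (2.4). Let $q$ be the density of $\log X$, and let $q_{K,R}$ be its conditional density given $(K,R)$. The Rao-Blackwellized estimate of $q$ is an average of copies of $q_{K,R}$.

**Theorem 2** *For every table of counts, the matched scheme has the following properties among all gamma augmentations of (2.3).*

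1. *It minimizes the lag-one autocorrelation of $\log X$, and that of $X^v$ for each $v>0$.*
2. *For any number of independent draws of $(K,R)$, it minimizes the mean integrated squared error of the Rao-Blackwellized estimate of $q$, and of each derivative of $q$.*

*An augmentation that attains any one of these minima has the same law of $(X,K,R)$ as the matched scheme.*

Averaging over $\boldsymbol z$ extends part 1 to the full LDA chain at stationarity, whichever posterior-preserving update is used for $\boldsymbol z$. The next result covers all test functions at once and makes no unimodality assumption.

**Theorem 3** *There is a universal constant $C$ such that, for every table of counts, the relaxation time $\tau$ of every gamma augmentation of (2.3) satisfies*
$$
\tau^*\le C\,\tau\log^2(e\tau).\tag{3.2}
$$
*Moreover, with $N_0=N-\sum_ds_d$,*
$$
\tau\ge\frac{k}{2(N_0+2b\,EX)}.\tag{3.3}
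$$

Here $N_0$ counts the words that repeat a topic already used in their document, and $k=a+N-N_0-D$. So (3.3) identifies a real cost of gamma conditionals. If documents have at least two words and both $N_0$ and $b\,EX$ are small relative to $N$, then every gamma augmentation is slow.

## 3.2 The Case of an Asymmetric Dirichlet

Fix a topic $t$, and put $\gamma=\sum_{u\ne t}\alpha_u$. Given $\boldsymbol z$ and the other coordinates, $\alpha_t$ has density proportional to
$$
x^{a-1}e^{-bx}\prod_d\frac{(x)_{n_{dt}}}{(x+\gamma)_{n_d}}.\tag{3.4}
$$
A *gamma update of $\alpha_t$* is any gamma augmentation of (3.4), which may depend measurably on the other coordinates. Its efficiency is $J=E(\alpha_t/R)$, where the expectation now also averages over those coordinates. Let $J_{\max}$ be the supremum of $J$ over all gamma updates.

This class includes every augmentation that makes $\alpha_1,\ldots,\alpha_T$ independent gammas, since further conditioning on the other coordinates then has no effect on $\alpha_t$. In particular it includes the scheme of Xia and Doss, which is again the empty matching.

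The poles of (3.4) are $\gamma+j$, so zeros smaller than $\gamma$ cannot be matched. In each row, match every zero $i\ge\lceil\gamma\rceil$ with the pole $\gamma+i-\lceil\gamma\rceil$. We call this the *truncated scheme*, marked $\dagger$, because its Stirling variables are those of the counts $\min(n_{dt},\lceil\gamma\rceil)$. Define
$$
n=\min_dn_d,\qquad M=\frac1D\sum_dn_{dt},\qquad p=\frac Mn,\qquad \bar s=\frac1D\sum_ds_d.
$$
For documents of equal length, $p$ is the share of the words assigned to topic $t$. We consider sequences of tables and topics, with $a$ and $b$ fixed, that satisfy the following conditions.

B1 $p>0$ and $p\to0$.

B2 $\log\log N=o\big(\log(1/p)\big)$ and $\log N=o(D)$.

**Theorem 4** *Under B1 and B2:*

1. $J_{\max}=(1+o(1))\,J^\dagger$.
2. $\displaystyle J_{\max}\le(1+o(1))\Big\{1+\frac{\log(1+M/\bar s)}{\log(1/p)}\Big\}J^{\mathrm S}$.

*In particular, $J_{\max}/J^{\mathrm S}\to1$ whenever $M/\bar s$ is bounded.*

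For example, let the documents have length $T^\omega$, where $\omega\ge1$ is fixed. Suppose that $D$ is a fixed positive power of $T$, that $p$ is of order $1/T$, and that $\bar s$ is of order $T$. As $T\to\infty$, no gamma update improves on the mean squared jump of the Xia-Doss scheme by more than a factor $\max(1,\omega-1)+o(1)$.

# 4 Comparison with Existing Methods

We describe the closest earlier work in Section 4.1. In Section 4.2 we measure the gap between the matched and Stirling-beta schemes.

## 4.1 Existing Methods for Dirichlet Concentration Parameters

*Stirling and beta variables.* The Stirling variables also underlie the negative binomial sampler of Zhou and Carin (2015). Escobar and West (1995) shift the first parameter of their beta variable by one, which amounts to cancelling the pole at $0$. The identity behind step 3 of Algorithm 1 is the classical complete monotonicity of $(x+r)/(x+c)$ for $c\le r$; Ball (1994) studies completely monotone rational functions using matchings. The comparison in Lemma 1 is an instance of the collapsing principle of Liu et al. (1994).

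*Other representations.* He et al. (2021) and Hamura et al. (2023) augment reciprocal gamma functions. Their Dirichlet-multinomial samplers use non-gamma conditionals or a Metropolis correction. Hamura et al. obtain beta variables from Gauss's multiplication formula, and the matched scheme can be viewed as a counterpart of that device for finite, unequal counts. Wang and Polson (2024) use the rational form of the likelihood to design conjugate priors. Optimization over parametric families of augmentations is developed by van Dyk and Meng (2001). To our knowledge, none of these works gives a bound over all gamma augmentations.

*Fixed-point iterations.* With a flat prior, Minka's (2003) basic iteration for the Dirichlet-multinomial is the EM algorithm of the Stirling-beta scheme. For $k>1$, the matched scheme gives instead $x\leftarrow(k-1)/E(R^*\mid X=x)$. This iteration maximizes the minorant
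$$
\log\frac{\pi(x)}{\pi(x_0)}\ge(k-1)\log\frac x{x_0}-E(R^*\mid X=x_0)(x-x_0),
$$
which follows from Jensen's inequality. It is the largest minorant of its form. Any other has a coefficient $\kappa\ge k-1$ on the logarithm, as one sees by letting $x\downarrow0$, and has the same slope at $x_0$. It therefore differs from ours by $(\kappa-k+1)\{\log(x/x_0)-x/x_0+1\}\le0$. Minka has a bound of this type for the precision when the Dirichlet vectors are observed.

## 4.2 The Size of the Gain in the Symmetric Model

Put $\bar x=(EX^2)^{1/2}$, and let
$$
H(x)=\sum_{d,t}\sum_{i=0}^{n_{dt}-1}\frac x{x+i}\ \ge\ x\sum_{d,t}\log(1+n_{dt}/x)
$$
be the conditional mean of the sum of the Stirling variables.

**Theorem 5** *For the density (2.3):*

1. *For every table, $\tau^{\mathrm S}\ge J^*/J^{\mathrm S}\ge 4H(\bar x)/\{5(k+1)\}$.*
2. *If every count is at least $m\ge1$, then $1/\tau^*\ge\frac12-4k^2/(b^2m)$.*
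3. *Fix $a,b,D,T$, and let all counts tend to infinity with bounded ratios. Then $\limsup\tau^*\le2$, while $\tau^{\mathrm S}$ is at least of order $\log N$.*
4. *Fix $a,b$ and $T=2$. There are tables with $N\to\infty$ for which $\tau^*\le3$, while $\tau^{\mathrm S}$ is at least of order $N^{1/3}\log N$.*

The gain in part 1 is visible at ordinary sizes. With counts of 40 and $\bar x=2$, the value of $H(\bar x)$ is about 6.6 per cell, whereas $k-a$ is less than 1 per cell. Part 3 describes the update of $\eta$ when a corpus grows with a fixed vocabulary, a fixed number of topics, and comparable topic-by-term counts.

# 5 Discussion

Whether the augmentation of Xia and Doss can be improved depends on the Dirichlet prior. In the symmetric model the matched scheme is never worse per iteration, can be better by an unbounded factor, and is optimal in the senses of Theorems 2 and 3. In the asymmetric model, under B1 and B2 with $M/\bar s$ bounded, any first-order gain in mean squared jump requires leaving the class of coordinatewise gamma updates.

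Our bounds concern the update of $h$ given $\boldsymbol z$. They do not control the mixing of $\boldsymbol z$, and they do not apply to Hamiltonian Monte Carlo, slice sampling, or non-gamma augmentations. The comparisons are per iteration. The matched scheme may draw up to $N$ exponential variables in place of one beta variable per row, and we have not run timing experiments. The truncated scheme updates one coordinate at a time, so it does not provide a joint Rao-Blackwellized density. We do not know whether the logarithmic factor in (3.2) can be removed, or whether Theorem 4 has an analogue for relaxation times.

# Appendix: Proofs of Theorems 1–5

We write $\Psi$ for the digamma function. Recall that $\Psi'$ is strictly decreasing and that $\Psi'(K)\le2/K$ for $K\ge1$.

## A.1 Proof of Theorem 1

The posterior is invariant by Lemma 1. In the matched update of $\alpha$, every pole that contributes to $R$ is at least $1/T$. Hence $E(R-b\mid\alpha,\boldsymbol z)\le NT$, and $R\in[b,b+2NT]$ with conditional probability at least $1/2$. The shape lies in $[a,a+N]$. The same holds for $\eta$, with $V$ in place of $T$. So from every state, the new $h$ has density at least some $\epsilon>0$ on $[1,2]^2$.

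Fix an assignment $\boldsymbol z_0$. The collapsed Gibbs probabilities are positive and continuous in $h$. Thus, from any $\boldsymbol z$ and any $h\in[1,2]^2$, a sweep produces $\boldsymbol z_0$ with probability at least some $\epsilon'>0$. The two-cycle kernel therefore dominates $\epsilon^2\epsilon'$ times the product of $\delta_{\boldsymbol z_0}$ and the uniform law on $[1,2]^2$. This is Doeblin's condition.

In the Stirling-beta update, $K\le a+N$, and $R$ includes an $\mathrm{Exp}(\alpha)$ term. Whatever $\boldsymbol z$ is, the ratio of the new $\alpha$ to the old is stochastically at most the ratio of independent $g_{a+N,1}$ and $\mathrm{Exp}(1)$ variables. After any fixed number of cycles, $\alpha$ therefore tends to $0$ in probability as its initial value does. So the supremum over initial states of the total variation distance from the posterior is always 1. $\square$

## A.2 Proof of Theorem 2

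By Lemma 2, $K\ge k$, and the matched scheme has $K\equiv k$. We have $\mathcal E(\log)=E\Psi'(K)$ and
$$
\mathcal E(x^v)=E\Big[X^{2v}\Big\{1-\frac{\Gamma(K+v)^2}{\Gamma(K)\Gamma(K+2v)}\Big\}\Big].
$$
The logarithmic derivative of the gamma ratio is $2\Psi(K+v)-\Psi(K)-\Psi(K+2v)$, which is positive by strict concavity of $\Psi$. Both Dirichlet forms are thus maximized exactly when $K\equiv k$. This proves part 1.

For part 2, the characteristic function of $q_{K,R}$ has squared modulus
$$
\left|\frac{\Gamma(K+i\xi)}{\Gamma(K)}\right|^2=\prod_{l\ge0}\Big(1+\frac{\xi^2}{(K+l)^2}\Big)^{-1}.
$$
By Plancherel's theorem, $\int(q^{(j)}_{K,R})^2$ is a strictly increasing function of $K$ alone, for each $j\ge0$. With $\nu$ independent draws, the mean integrated squared error for the $j$th derivative is
$$
\frac1\nu\Big\{E\int(q^{(j)}_{K,R})^2-\int(q^{(j)})^2\Big\},
$$
possibly infinite. It is minimized exactly when $K\equiv k$.

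Finally, if $K\equiv k$, then $\Gamma(k)F(x)=E(R^ke^{-xR})$. Uniqueness of Laplace transforms determines the law of $R$. $\square$

## A.3 Proof of Theorem 3

Put $U=\log X$. We regard test functions as functions of $U$, and write $\|f\|^2=Ef(U)^2$. We may assume that $\tau<\infty$. Note that $\tau\ge1$.

*Step 1: the competing scheme yields a Poincaré inequality.* Under a log-concave law on the line with variance $v$, every locally absolutely continuous $f$ satisfies $\operatorname{Var}f\le12v\,E(f')^2$ (Bobkov 1999). The density $q_{K,R}$ is log-concave, with variance $\Psi'(K)\le2/k$. Hence, with $B=24\tau$,
$$
\operatorname{Var}f(U)\le\tau\mathcal E(f)\le(B/k)\|f'\|^2\tag{A.1}
$$
for all such $f$ in $L^2$.

*Step 2: reduction to monotone functions.* Let $P$ be the operator of the matched scheme. The law of $R$ given $X=x$ is proportional to $e^{-xR}$ times a fixed measure, so it decreases stochastically in $x$. Therefore $P$ preserves nondecreasing functions.

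Let $\lambda$ be the supremum of $\langle f,Pf\rangle/\|f\|^2$ over nonzero, centred, nondecreasing $f\in L^2$. Applying this bound to $P^jf$ gives
$$
\langle f,P^{2j+1}f\rangle\le\lambda\langle f,P^{2j}f\rangle\quad\text{for all }j.
$$
Letting $j\to\infty$ shows that the spectral measure of $f$ is carried by $[0,\lambda]$. Such functions span a dense subspace of the centred functions. So $\tau^*$ may be computed using nondecreasing $f$ only.

Subtract from such an $f$ its value at the median of $U$, and split the result into positive and negative parts. We have $\operatorname{Var}f\le\|f_+\|^2+\|f_-\|^2$. The two parts have nonpositive conditional covariance, so $\mathcal E^*(f)\ge\mathcal E^*(f_+)+\mathcal E^*(f_-)$. It therefore suffices to bound $\|g\|^2/\mathcal E^*(g)$ for monotone $g\ge0$ that vanish with probability at least $1/2$.

*Step 3: smoothing.* Let $\sigma=1$ if $g$ is nondecreasing, and $\sigma=-1$ otherwise. Set $L=4\log(324B)$ and $\delta=1/(L\sqrt k)$. Define
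$$
\Delta(u)=g(u)-g(u-\sigma\delta),\qquad \bar g(u)=\frac1\delta\int_0^\delta g(u-\sigma v)\,dv.
$$
Then $0\le g-\bar g\le\Delta\le g$, and $|\bar g'|=\Delta/\delta$ almost everywhere. Since $\bar g$ vanishes with probability at least $1/2$, the Cauchy-Schwarz inequality gives $\|\bar g\|^2\le2\operatorname{Var}\bar g$. By (A.1),
$$
\|g\|^2\le2\|\bar g\|^2+2\|\Delta\|^2\le6BL^2\|\Delta\|^2.\tag{A.2}
$$

*Step 4: bounding $\Delta$ by the Dirichlet form.* In the matched scheme, $U=Z-\log R$, where $Z=\log G$ and $G\sim g_{k,1}$ is independent of $R$. The density of $Z$ is $\varphi(z)\propto\exp(kz-e^z)$. Since $\delta\le1$,
$$
\Lambda:=\log\frac{\varphi(Z)}{\varphi(Z-\sigma\delta)}=\sigma\delta k-G(1-e^{-\sigma\delta})\le2\delta|G-k|+k\delta^2.
$$
For $|\theta|\le1/2$ we have $\log Ee^{\theta(G-k)}\le k\theta^2$. Taking $\theta=\pm1/(2\sqrt k)$ gives
$$
\Pr(\Lambda>3)\le\Pr\big(|G-k|>L\sqrt k\big)\le3e^{-L/2}.
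$$

Condition on $R$, and let $\mu$ and $v$ be the conditional mean and variance of $g(U)$. On $\{\Lambda\le3\}$ we have $\varphi(Z)\le e^3\varphi(Z-\sigma\delta)$. A change of variable gives
$$
E\big[\{g(U-\sigma\delta)-\mu\}^2;\ \Lambda\le3\mid R\big]\le e^3v.
$$
Consequently $E[\Delta^2;\Lambda\le3\mid R]\le2(1+e^3)v\le43v$.

As functions of $Z$, the variables $\Lambda$ and $g(U)^2$ are monotone in opposite directions. Using $\Delta\le g$ and Chebyshev's association inequality, we obtain
$$
E[\Delta^2;\Lambda>3\mid R]\le3e^{-L/2}E[g(U)^2\mid R].
$$
Averaging over $R$ and substituting in (A.2) gives
$$
\|g\|^2\le258BL^2\,\mathcal E^*(g)+18BL^2e^{-L/2}\|g\|^2.
$$
Since $L^2e^{-L/4}\le9$, the last coefficient is at most $162Be^{-L/4}=1/2$. Hence $\tau^*\le516BL^2$, which proves (3.2).

*Step 5: proof of (3.3).* The density (2.3) has $N$ zeros and $N$ poles, and $N_0$ of the zeros are positive. With $x=e^u$,
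$$
(\log q)'(u)=a-bx-\sum_i\frac{r_i}{x+r_i}+\sum_j\frac{c_j}{x+c_j},
\qquad
-(\log q)''(u)\le bx+\sum_j\frac{c_j}{x+c_j}.
$$
The first expression has mean zero, so $E\sum_jc_j/(X+c_j)\le N_0+b\,EX$. The Fisher information of $q$ for location is therefore at most $N_0+2b\,EX$. The integrations by parts are valid because $q$ and $q'$ decay at least exponentially. The Cramér-Rao inequality gives $\operatorname{Var}U\ge1/(N_0+2b\,EX)$. Dividing by $\mathcal E(\log)\le2/k$ proves (3.3). $\square$

## A.4 Proof of Theorem 4

Write $x=\alpha_t$, $A=x+\gamma$, $y=n/A$ and $i_0=\lceil\gamma\rceil$. We may assume $p\le1/2$. Note that $p\ge1/N$, so $N\to\infty$. A matched pair $(r,c)$ contributes $1/(x+c)-1/(x+r)$ to the conditional mean of $R$. Given $\boldsymbol\alpha$, the mean rates of the Stirling-beta and truncated schemes are therefore
$$
\rho^{\mathrm S}=b+\sum_d\sum_{0\le j<n_d}\frac1{A+j},\qquad
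\rho=\rho^{\mathrm S}-\sum_d\sum_{i_0\le i<n_{dt}}\frac1{x+i}.
$$
By Jensen's inequality,
$$
J^\dagger\ge E(x/\rho),\qquad J^{\mathrm S}\ge E(x/\rho^{\mathrm S}).\tag{A.3}
$$

*Step 1: exponentially small terms are negligible.* In the joint Stirling-beta scheme, the $\alpha_u$ are conditionally independent gammas. They have a common rate $R^{\mathrm S}\ge b$ and shapes $K_u\in[a,a+N]$, with
$$
Ta+D\bar s\le\sum_uK_u\le Ta+N.
$$
By (2.1),
$$
Ta+D\le E\sum_uK_u=E(A\rho^{\mathrm S})\le D+(b+N)\,EA.
$$
Also $EA\le(Ta+N)E(1/R^{\mathrm S})$ and $Ex\ge E(1/R^{\mathrm S})$. It follows that
$$
\frac1{(1+N)(b+N)}\le Ex\le\frac{a+N}b.
$$
By the Cauchy-Schwarz inequality, $E(x/\rho)\ge E(x/\rho^{\mathrm S})\ge(Ex)^2/EK_t\ge N^{-O(1)}$. By B2, for any fixed $c>0$, a term of size $N^{O(1)}e^{-cD}$ is negligible relative to both right sides in (A.3).

*Step 2: lower bounds on $\rho$.* The poles with $j\ge n_{dt}$ are unmatched, so
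$$
\rho\ge b+\sum_d\sum_{n_{dt}\le j<n_d}\frac1{A+j}.\tag{A.4}
$$
Comparison with an integral and concavity of the logarithm give
$$
\rho\ge b+D\ell(y),\qquad \ell(y)=\log\frac{1+y}{1+py}.\tag{A.5}
$$
The function $\ell$ is increasing, $\ell(y)\ge y/\{2(1+y)\}$, and $\ell(p^{-1/2})=\frac12\log(1/p)$.

Put $W=\sum_dn_d/(A+n_d)$, so that $W\ge Dn/(A+n)$. From (A.4), $\rho\ge W-Dpn/(A+n)\ge W/2$. If $A\ge1/2$, then $D/A\le3W\le6\rho$. If $A<1/2$, the pole with $j=0$ in each row contributes at least $1/A-1\ge1/(2A)$ to $\rho$, so $D/A\le2\rho$. In both cases,
$$
\frac DA\le6\rho,\qquad \sum_d\sum_{0\le j<n_d}\frac A{(A+j)^2}\le\frac DA+W\le8\rho.\tag{A.6}
$$

*Step 3: the decay of the conditional density.* Fix $\epsilon\in(0,1/10]$ and put $\zeta=\epsilon A$. Let $F$ be as in Lemma 2 for the density (3.4). With $\chi(v)=\zeta^{-1}\log(1+\zeta/v)$, define
$$
\tilde\rho=\frac1\zeta\log\frac{F(x)}{F(x+\zeta)}
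=b+\sum_d\sum_{0\le j<n_d}\chi(A+j)-\sum_d\sum_{1\le i<n_{dt}}\chi(x+i).
$$
The function $\chi$ is decreasing, and $1/v-\zeta/(2v^2)\le\chi(v)\le1/v$. By (A.6),
$$
\rho-\tilde\rho\le4\epsilon\rho+\sum_d\ \sum_{1\le i<\min(n_{dt},i_0)}\chi(i).
$$
Let $\phi(v)=\int_0^v\log(1+1/u)\,du$. The inner sum is at most $\phi(\min(n_{dt},A)/\zeta)$. Since $\phi$ is increasing and concave, the double sum is at most
$$
D\phi\big(\min(py,1)/\epsilon\big).\tag{A.7}
$$

We claim that (A.7) is $o(\rho)$ uniformly in $\boldsymbol\alpha$. We use (A.5), together with $\phi(v)\le2\sqrt v$ and $\phi(v)\le v\{1+\log(1+1/v)\}$.

- If $y\le D^{-2}$, then (A.7) is at most $2\sqrt{p/\epsilon}$, while $\rho\ge b$.
- If $D^{-2}\le y\le p^{-1/2}$, then its ratio to $D\ell(y)$ is at most $2\epsilon^{-1}p(1+y)\{1+\log(1+D^2/p)\}$. This is $O(\sqrt p\log N)$, which tends to zero by B1 and B2.
- If $y\ge p^{-1/2}$, then that ratio is at most $2\phi(1/\epsilon)/\log(1/p)$.

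This proves the claim. Eventually, therefore, $\tilde\rho\ge(1-5\epsilon)\rho$ for all $\boldsymbol\alpha$. By (A.6), we then also have $\zeta\tilde\rho\ge\epsilon D/12$.

*Step 4: proof of part 1.* Take any gamma update. Lemma 2 gives $R\ge b$ and $E(e^{-\zeta R}\mid\boldsymbol\alpha)\le e^{-\zeta\tilde\rho}$. For $v\le\zeta$, Jensen's inequality gives $E(e^{-vR}\mid\boldsymbol\alpha)\le e^{-v\tilde\rho}$. For $v>\zeta$, this expectation is at most $e^{-\zeta\tilde\rho-b(v-\zeta)}$. Integrating over $v>0$ yields
$$
E(1/R\mid\boldsymbol\alpha)\le\frac1{\tilde\rho}+\frac{e^{-\zeta\tilde\rho}}b.
$$
This bound does not depend on the update, so
$$
J_{\max}\le\frac{E(x/\rho)}{1-5\epsilon}+\frac{Ex}{b}\,e^{-\epsilon D/12}.
$$
The last term is negligible by Step 1, and $\epsilon$ is arbitrary. Hence
$$
J_{\max}\le(1+o(1))E(x/\rho).\tag{A.8}
$$
Together with (A.3) and $J^\dagger\le J_{\max}$, this proves part 1.

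*Step 5: a lower bound on $A$.* We show that, for a constant $C_1$ depending only on $b$, the event
$$
\Omega=\{\max(A,1)\ge\bar s/(C_1\log N)\}
$$
has probability at least $1-3e^{-cD}$, where $c>0$ is universal. For $C_1$ large, this is immediate if $\bar s<8$.

Suppose $\bar s\ge8$. Decompose $AR^{\mathrm S}=G_0+A(b+R')$, where $G_0\sim g_{D,1}$ comes from the poles with $j=0$ and $R'$ from the other poles. Given the auxiliary variables, $AR^{\mathrm S}$ is gamma with rate 1 and shape at least $D\bar s$. Also
$$
Ee^{R'/2}\le\Big(\prod_{j=1}^N\frac{j}{j-1/2}\Big)^D\le(2N)^D.
$$
By Chernoff bounds, each of the inequalities
$$
AR^{\mathrm S}\ge D\bar s/2,\qquad G_0\le2D,\qquad R'\le4D\log(2N)
$$
fails with probability at most $e^{-cD}$. Together they imply $A\ge\bar s/\{4b+16\log(2N)\}$, as required.

*Step 6: proof of part 2.* We have $x+i_0\ge\max(A,1)$, and $1/v\le\int_{v-1/2}^{v+1/2}du/u$ for $v\ge1$. Summing and using concavity gives
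$$
\rho^{\mathrm S}-\rho\le D\log\Big(1+\frac{2M}{\max(A,1)}\Big)\le D\log(1+2py).
$$
By (A.5), the ratio $(\rho^{\mathrm S}-\rho)/\rho$ is $O(\sqrt p)$ for $y\le p^{-1/2}$. It is at most $2\log3/\log(1/p)$ for $p^{-1/2}\le y\le1/p$. For $y\ge1/p$, on $\Omega$, it is at most
$$
\frac{\log(1+M/\bar s)+\log(2C_1\log N)}{\log\{1/(2p)\}}.
$$
By B2, uniformly on $\Omega$,
$$
\frac{\rho^{\mathrm S}}\rho\le(1+o(1))\Big\{1+\frac{\log(1+M/\bar s)}{\log(1/p)}\Big\}.
$$
Outside $\Omega$ we have $x/\rho\le N/b$, so the contribution of $\Omega^c$ to $E(x/\rho)$ is negligible by Steps 1 and 5. Part 2 now follows from (A.8) and (A.3). $\square$

## A.5 Proof of Theorem 5

*Part 1.* If $I$ is a sum of independent Bernoulli variables, then
$$
E\frac1{1+I}=\int_0^1Eu^I\,du\le\int_0^1e^{-(1-u)EI}\,du\le\frac1{EI}.
$$
By (2.1), $J^{\mathrm S}\le E\{X^2/H(X)\}$. Since $H(x)$ is nondecreasing and $H(x)/x$ is nonincreasing,
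$$
\frac{x^2}{H(x)}\le\frac{\max(x^2,x\bar x)}{H(\bar x)}\le\frac{x^2+\bar x^2/4}{H(\bar x)}.
$$
Thus $J^{\mathrm S}\le5\bar x^2/\{4H(\bar x)\}$. The claim follows because $\operatorname{Var}X\ge J^*=\bar x^2/(k+1)$.

*Part 2.* Here $k=a+D(T-1)\ge2$. In the matched scheme, $F$ is the normalizing constant of the exponential family of laws of $R$ given $X=x$. Hence
$$
v(x):=\operatorname{Var}(R\mid X=x)=(\log F)''(x)
=\sum_d\Big\{\sum_{1\le j<n_d}\frac1{(x+j/T)^2}-\sum_t\sum_{1\le i<n_{dt}}\frac1{(x+i)^2}\Big\}.
$$
If both sums over $j$ and $i$ are extended to infinity, the expression in braces becomes
$$
\int_0^\infty ue^{-xu}\sum_{j=0}^{T-1}\frac{e^{ju/T}-1}{e^u-1}\,du\le\frac{T-1}{2x^2},
$$
because the $j$th fraction is at most $j/T$ by convexity. Since $\sum_{i\ge m}i^{-2}\le2/m$, we obtain
$$
v(x)\le\tfrac12D(T-1)(x^{-2}+\epsilon),\qquad\epsilon=8/m.
$$

Let $g(x)=\epsilon x-1/x$, which is increasing and $\pi$-integrable. Then
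$$
Pg(x)=\epsilon k\,E(1/R\mid x)-\frac{E(R\mid x)}{k-1}.
$$
Differentiating a conditional mean in $x$ gives minus its covariance with $R$. Because $R\ge b$, we have $-\operatorname{Cov}(1/R,R\mid x)\le v(x)/b^2$. Therefore
$$
(Pg)'(x)\le v(x)\Big(\frac{\epsilon k}{b^2}+\frac1{k-1}\Big)\le\lambda g'(x),\qquad\lambda=\frac12+\frac{4k^2}{b^2m}.
$$

We finish with the usual passage from Lipschitz contraction to a spectral gap. If $g+f$ and $g-f$ are nondecreasing, then so are $Pg\pm Pf$, by Step 2 of Section A.3. Hence so are $\lambda g\pm Pf$. Thus $P$ multiplies Lipschitz constants in the metric $|g(x)-g(x')|$ by at most $\lambda$. For smooth compactly supported $f$, it follows that $\operatorname{Cov}(f,P^jf)=O(\lambda^j)$. These functions are dense and $P$ is positive semidefinite, so its spectrum on centred functions lies in $[0,\lambda]$.

*Part 3.* The bound on $\tau^*$ follows from part 2. The mean $E(R^*\mid x)$ is largest as $x\downarrow0$, where its limit is
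$$
b+\sum_{d,t}\sum_{n_{dt}\le j<n_d}\frac1j.
$$
This is bounded along the sequence. So $\bar x\ge EX\ge k/ER^*$ is bounded away from zero, and $H(\bar x)$ is at least of order $\log N$. Part 1 now applies.

*Part 4.* Take $D$ rows, with every count equal to $m=\lceil24k^2/b^2\rceil$, where $k=a+D$. Part 2 gives $\tau^*\le3$, and $N=2Dm$ is of order $D^3$. By convexity,
$$
E(R^*\mid x)=b+D\Big\{\sum_{i=1}^m\frac1{x+i-1/2}-\sum_{i=1}^{m-1}\frac1{x+i}\Big\}\le b+\frac D{2x}+\frac D{2m}.
$$
Hence $k=E(XR^*)\le D/2+\{b+D/(2m)\}EX$. For large $D$, this gives $\bar x\ge EX\ge D/(4b)$. So $H(\bar x)$ is at least of order $D^2\log D$. By part 1, $\tau^{\mathrm S}$ is at least of order $D\log D$, which is of order $N^{1/3}\log N$. $\square$
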